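# Sparsity estimation for compressible signals: sharp bounds on the number of non-adaptive projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity of a real signal $x\in\mathbb R^n$ is usually measured by the number $k_\tau$ of coefficients that carry all but a fraction $\tau$ of its energy. We determine, up to absolute constants, how many non-adaptive linear measurements are needed to estimate $k_\tau$ for an arbitrary signal, with success probability $2/3$ and a small relative tolerance $\epsilon$ on both the count and $\tau$. For every $0<\tau\le 1/2$ and $n\ge\epsilon^{-5}$, the answer is
$$\Theta\big(\epsilon^{-2}\log n\,\log\log(1/\epsilon)\big).$$
Testing whether $k_\tau\le k$, with the same tolerances and $4\epsilon^{-2}\le k\le\epsilon^2n$, takes $\Theta(\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon))$ measurements.

The upper bounds use sparse Poisson matrices and a decoder that never sees the matrix. They tolerate Gaussian noise of known variance at most $\tau\|x\|^2$. The lower bounds hold for every matrix ensemble, without noise, even if the decoder knows the matrix. We also show that sparsified Gaussian matrices cannot replace the Poisson ones: for some $\tau$, and $\epsilon$ of order $(\log n)^{-3/2}$, a decoder that does not see the matrix then needs $\Omega(n)$ measurements along an infinite sequence of lengths $n$.

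**Keywords:** Sparsity estimation, Compressed sensing, Compressible signals, Sparse random matrices, Minimax lower bounds

## 1 Introduction

Compressed sensing (CS) [1, 2] reconstructs a signal from few linear measurements, with an error governed by its best $k$-term approximation. To size an acquisition system, one must therefore know how many terms are needed to reach a prescribed error. This number is rarely available in advance, and finding it by reconstruction defeats the purpose.

Ravazzi, Fosson, Bianchi, and Magli [3] proposed to read it from the distribution of sparse random projections. For signals that are not exactly sparse, they took as their target the number $k_\tau$ of coefficients holding all but a fraction $\tau$ of the energy. Their decoder uses the density of the sensing matrix but not its entries. We call such a decoder *blind*.

The consistency theorems of [3] concern exactly sparse signals without noise. For $k_\tau$, their method rests on a Gaussian approximation and is supported by experiments. This leaves three questions. Can $k_\tau$ be estimated blindly for every signal? How many measurements does it take? Would another design, or knowledge of the matrix, reduce that number? We answer them for non-adaptive measurements.

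### 1.1 Related work

Lopes [4, 5] estimates ratios of norms, such as $\|x\|_1^2/\|x\|^2$, from a number of measurements independent of $n$. These ratios do not determine $k_\tau$. Agarwal, Flodin, and Mazumdar [6] study the exact support size. The recent estimator in [7] assumes a Gaussian signal model with two variances.

The closest guarantees for arbitrary signals come from data streams. Using the level-set method of [8], Woodruff and Zhou [9] estimate the $k$-term approximation error in space $\operatorname{poly}(1/\epsilon,\log n)$, with a tolerance on both $k$ and the error. Lin, Nguyen, and Woodruff [10] obtain bounds of the same form for other trimmed statistics, under conditions on the tail. These algorithms recover sampled coordinates, so they are not blind, and they do not identify the optimal number of measurements. A dimension-free tail estimator with constant-factor tolerances appears in [11].

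The sparsity tester of [12] uses $O(k\epsilon^{-2}\log n)$ measurements. That of [13] is independent of $n$, but its cost grows rapidly with $k$. It addresses a different problem, with a prescribed design and no tolerance on $k$.

Our ensemble, and the use of its empirical characteristic function, are taken from the symmetric Poisson tower of Wang [14]; see also [15]. That method estimates $\sum_jf(x_j)$ when $f$ is a positive mixture of the functions $1-\cos tu$, or a difference of two such mixtures with limited cancellation. We need $f(u)=\min(u^2,1)$, for which the cancellation is unbounded near zero. To handle it we borrow telescoping from multilevel Monte Carlo [16]. Related non-smooth functionals arise in infinite-armed bandits [17], where individual coordinates can be sampled directly.

### 1.2 Our contribution

Let $\tau\le1/2$ and let $\epsilon$ be small. We prove the following orders for non-adaptive measurements and success probability $2/3$.

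| Task | Number of measurements | Range of the lower bound |
|---|---|---|
| Estimate $k_\tau$ | $\Theta(\epsilon^{-2}\log n\,\log\log\frac1\epsilon)$ | $n\ge\epsilon^{-5}$ |
| Test $k_\tau\le k$ | $\Theta(\epsilon^{-2}\log\frac1\epsilon\,\log\log\frac1\epsilon)$ | $4\epsilon^{-2}\le k\le\epsilon^2n$ |

Both are attained by sparse matrices and blind decoders (Theorem 1), and neither can be improved by any matrix or decoder (Theorem 2). In particular, the iterated logarithm belongs to the problem itself. Theorem 3 shows that blind decoding of the Gaussian ensemble of [3] cannot achieve any bound polynomial in $1/\epsilon$ and $\log n$.

There are two main new ingredients. The first is a multilevel decomposition whose pieces have almost disjoint supports, together with a variance bound covering collisions of any number of coordinates. The second is an information bound for an arbitrary known matrix that depends only on its column norms after orthonormalizing the rows.

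### 1.3 Outline of the paper

Sections 2 and 3 define the ensemble and the problems. Sections 4 and 5 describe the method. Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean. We write $\delta_v$ for the unit mass at $v$, $\phi(\cdot|v)$ for the density of $\mathcal N(0,v)$, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. A number is *dyadic* if it is an integer power of two. The Fourier transform is normalized by $g(u)=\int\tilde g(t)e^{itu}\,dt$.

### 2.2 Sparse random projections

We observe
$$y=Ax+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I_m),$$
where $x$ is deterministic and $A\in\mathbb R^{m\times n}$ is drawn in advance, independently of $\eta$.

A *$\gamma$-sparsified Gaussian row*, as used in [3], has independent entries that are $\mathcal N(0,1/\gamma)$ with probability $\gamma$ and zero otherwise.

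A *Poisson row of rate $\gamma\le1$* has independent entries $(\Pi-\Pi')/\sqrt\gamma$, where $\Pi,\Pi'$ are independent Poisson variables of mean $\gamma/2$. These entries also have unit variance, and they are non-zero with probability at most $\gamma$. For a measurement $y_i$ taken with such a row, $Y=\sqrt\gamma\,y_i$ satisfies
$$\mathbb Ee^{itY}=e^{-\gamma\psi(t)},\qquad \psi(t)=\sum_j(1-\cos tx_j)+\frac{\sigma^2t^2}2. \tag{1}$$

## 3 Sparsity estimation problem: mathematical formulation

For $x\ne0$ and $0<\tau<1$, define
$$k_\tau(x)=\min\Big\{\sum_j\theta_j:\ \theta\in[0,1]^n,\ \sum_j(1-\theta_j)x_j^2\le\tau\|x\|^2\Big\}. \tag{2}$$
This keeps the largest coefficients and counts the last one fractionally. The integer sparsity in [3, Eq. (10)] is $\lceil k_\tau\rceil$. Note that $k_\tau\ge1-\tau$.

Throughout, the prescribed level satisfies $0<\tau\le1/2$, and $0<\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. We consider two problems.

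**Estimation.** Return $\hat k$ such that
$$(1-\epsilon)\,k_{(1+\epsilon)\tau}\le\hat k\le(1+\epsilon)\,k_{(1-\epsilon)\tau}. \tag{3}$$

**Testing.** Given $k\ge1$, accept if $k_\tau\le k$, and reject if $k_{(1+\epsilon)\tau}\ge(1+\epsilon)k$.

A scheme *solves* a problem if, for each fixed admissible signal, it succeeds with probability at least $2/3$. When $k_{(1\pm\epsilon)\tau}=(1+O(\epsilon))k_\tau$, condition (3) gives an ordinary relative error $O(\epsilon)$.

Our method goes through the *capped energy*
$$N(z)=\sum_j\min(zx_j^2,1)+z\sigma^2,\qquad z\ge0.$$
This function is concave and non-decreasing, and $N(0)=0$. Its right derivative is
$$N'(z)=\sigma^2+\sum_jx_j^2\,\mathbb 1(zx_j^2<1).$$
Minimizing the Lagrangian of the linear program (2) over $\theta\in[0,1]^n$ gives $N(z)-z(\tau\|x\|^2+\sigma^2)$. Hence, by duality,
$$k_\tau=K(\tau\|x\|^2+\sigma^2),\qquad K(b):=\max_{z\ge0}\,[N(z)-bz]. \tag{4}$$
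The same duality underlies the variational formula for conditional value-at-risk [18].

## 4 Method: estimating the capped energy

All procedures in Sections 4 and 5 are blind and use independent Poisson rows. Failure probabilities $\delta$ lie in $(0,1/2]$. We begin with a coarse test.

**Lemma 1** *Let $z>0$ and let $B\ge1$ be dyadic. From $O(\log(1/\delta))$ measurements of rate $1/(128B)$, one can declare either "$N(z)>2B$" or "$N(z)<512B$" so that the declaration is true with probability at least $1-\delta$.*

For precise estimates, we treat $N$ together with a smoother variant:
$$N_q(z)=\frac1q\sum_j\big[1-(1-zx_j^2)_+^q\big]+z\sigma^2,\qquad q\in\{1,2\}.$$
Thus $N_1=N$.

Fix an accuracy $\xi\in(0,1]$. If $q=2$, let $s=1$. If $q=1$, let $s$ be the least dyadic number with $s^2\ge80\log\log_2(4/\xi)$. Put $w_\ell=2^{-\ell}/(4s)$, and let $L\ge1$ be the least index with $w_L\le\xi$. Then $L\le\log_2(4/\xi)$ and $w_L\ge c\xi$. Define
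$$J_\ell=[-1+sw_\ell,\,1-sw_\ell]\quad(0\le\ell<L),\qquad J_L=[-1,1],$$
$$\chi_\ell=\mathbb 1_{J_\ell}*\phi(\cdot|w_\ell^2),\qquad g_\ell(u)=(1-u^2)^q\,(\chi_\ell-\chi_{\ell-1})(u),$$
with $J_{-1}=\emptyset$ and $\chi_{-1}=0$. The sum of the $g_\ell$ approximates $(1-u^2)_+^q$. Let $\kappa\le1$ be a sufficiently small dyadic absolute constant.

---

**Algorithm 1** Capped energy estimation

**Require:** $q$, $\xi$, $z>0$, and a dyadic $B\ge\max(1,N(z))$

1. For $\ell=0,\dots,L$, take $M=\lceil s^2/\xi^2\rceil$ measurements $y_{\ell i}$ of rate $\gamma_\ell=\kappa w_\ell^2/B$.
2. Compute
$$\hat\varphi_\ell(t)=\frac1M\sum_i\cos\big(t\sqrt{z\gamma_\ell}\,y_{\ell i}\big),\qquad \underline\varphi_\ell(t)=e^{-\gamma_\ell B(2+t^2/2)}.$$
3. Return
$$\hat N_q=-\frac1q\sum_{\ell=0}^L\frac1{\gamma_\ell}\int\tilde g_\ell(t)\log\max\{\hat\varphi_\ell(t),\underline\varphi_\ell(t)/2\}\,dt.$$

---

**Proposition 1** *Algorithm 1 satisfies $\mathbb E|\hat N_q-N_q(z)|\le C\xi B$. Consequently, given a dyadic $B\ge\max(1,N(z))$, one can estimate $N_q(z)$ within $\xi B$, with probability at least $1-\delta$, using dyadic rates in $[c\xi^2/B,1/B]$. The number of measurements per rate is*

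- *$O(\xi^{-2}\log\log(16/\xi)\log(1/\delta))$ for $q=1$;*
- *$O(\xi^{-2}\log(1/\delta))$ for $q=2$.*

**Remark 1** The margins $sw_\ell$ are essential to the proof. Without them, a coefficient at the threshold would add variance at all $L$ levels. With them, each coefficient affects a bounded number of levels, up to a leakage $Le^{-cs^2}$. The margins cost a factor $s^2$, and $s^2\asymp\log L$ controls the leakage. This is the source of $\log\log(1/\epsilon)$.

## 5 Method: from the capped energy to the sparsity degree

A union bound over the values of $z$ in (4) would lose the optimal order. We instead use an interval search of the kind familiar from stochastic convex optimization [19].

**Lemma 2** *Let $F$ be continuous and concave on $[0,1]$, with $\max F-\min F\le1$. Suppose that, for every $u$, every $\xi\in[\epsilon/32,1]$, and every $\delta$, a fresh estimate of $F(u)$ with error at most $\xi$ and failure probability $\delta$ costs $\lambda\xi^{-2}\log(1/\delta)$. Then $\max F$ can be estimated within $\epsilon$, with probability at least $0.99$, at total cost $O(\lambda\epsilon^{-2})$.*

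The search takes place in the decoder. All measurements are acquired beforehand, and each evaluation reads a block that has not yet been used.

**Theorem 1** *Let $x\ne0$, and suppose that $\sigma$ is known and $\sigma^2\le\tau\|x\|^2$. There are non-adaptive schemes with independent Poisson rows and blind decoders that solve*

*a) the estimation problem with $m=O(\epsilon^{-2}\log(n/\epsilon)\log\log(1/\epsilon))$;*

*b) the testing problem, for every $k\ge1$, with $m=O(\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon))$.*

**Remark 2** The constants do not depend on $\tau$. No minimum amplitude, decay law, or bound on the dynamic range is assumed. The noise may be as strong as the energy that is being discarded. Since the rates are dyadic, each column has $O(\epsilon^{-2}\log\log(1/\epsilon))$ non-zero entries on average.

**Remark 3** The matrix in a) does not depend on $\tau$. Suppose that $\sigma^2\le\tau_0\|x\|^2$. Run the scheme with accuracy $\epsilon/3$ on a grid of levels of ratio $1+\epsilon/3$, and take medians of $O(\log(\epsilon^{-1}\log(1/\tau_0)))$ repetitions. By monotonicity, this gives (3) simultaneously for all $\tau\in[\tau_0,1/2]$, with probability at least $2/3$.

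## 6 Results and discussion: lower bounds

### 6.1 Arbitrary sensing matrices

**Theorem 2** *Let $\sigma=0$ and fix any $\tau\in(0,1/2]$. Let $A$ have any distribution on $\mathbb R^{m\times n}$, and allow the decoder to know $A$.*

*a) If $n\ge\epsilon^{-5}$, solving the estimation problem requires*
$$m\ge c\,\epsilon^{-2}\log n\,\log\log(1/\epsilon).$$

*b) If $4\epsilon^{-2}\le k\le\epsilon^2n$, solving the testing problem requires*
$$m\ge c\,\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon).$$

In these ranges, Theorems 1 and 2 match. Requiring a sparse matrix, a blind decoder, and tolerance to noise up to $\tau\|x\|^2$ thus costs only a constant factor. Unlike the numerical sparsity of [4], $k_\tau$ cannot be estimated from a number of non-adaptive measurements independent of $n$, although a proposed value can be tested at such a cost.

### 6.2 Sparsified Gaussian matrices

The next result explains why we changed the ensemble of [3].

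**Theorem 3** *Let $n=2^r$, with $r$ even and sufficiently large, and let $\sigma=0$. There is $\tau\in(0,1/2]$ such that the following holds for $\epsilon\le cr^{-3/2}$. Every blind scheme that solves the estimation problem with independent sparsified Gaussian rows, of any densities $\gamma_1,\dots,\gamma_m$, has $m\ge cn$.*

At $\epsilon=cr^{-3/2}$, Poisson rows need only $O(\log^4n\,\log\log\log n)$ measurements. Theorem 3 covers every blind decoder, including the expectation-maximization algorithm of [3]. It is a worst-case statement and does not conflict with the experiments reported there.

## 7 Conclusions

We have found the optimal order of the number of non-adaptive projections for estimating and testing the energy-based sparsity of an arbitrary signal, in the ranges of Theorem 2. The optimum is reached without recovering any coefficient and without reading the sensing matrix.

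We have not optimized the constants or the decoding time, and we report no experiments. Adaptive acquisition, and noise stronger than $\tau\|x\|^2$, are not covered by our theorems.

## Appendix

### Proofs of results in Section 4

Multiplying the measurements by $\sqrt z$ replaces $(x,\sigma)$ by $(\sqrt z\,x,\sqrt z\,\sigma)$. We may therefore assume $z=1$ in both proofs.

#### Proof of Lemma 1

Let $\gamma=1/(128B)$. Write $Y=Y'+Y''$, where $Y''$ collects the coordinates with $|x_j|>1$. Then $Y''$ is a sum of a Poisson number of jumps with independent symmetric signs. Let $\lambda$ be the mean number of these jumps, and let $v=\operatorname{Var}Y'$. We have $\lambda+v=\gamma N(1)$.

If $N(1)\le2B$, then $\mathbb P(|Y|>1)\le\lambda+v\le1/64$.

If $N(1)\ge512B$, then $\lambda\ge2$ or $v\ge2$. In the first case, conditioning on everything except the sign of one jump gives $\mathbb P(|Y|>1)\ge(1-e^{-2})/2$. In the second, $\mathbb EY'^4\le3v^2+v\le4v^2$, so the Paley–Zygmund inequality gives $\mathbb P(|Y'|>1)\ge1/16$. Since $Y''$ is symmetric and independent of $Y'$, we get $\mathbb P(|Y|>1)\ge1/32$.

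It remains to compare the empirical frequency of $\{|Y|>1\}$ with $3/128$ and apply Hoeffding's inequality. ∎

#### Proof of Proposition 1

We drop the index $\ell$ when it is fixed, and write $P(u)=(1-u^2)^q$.

*Step 1: derivatives.* Let $I_\ell$ be the closure of $J_\ell\setminus J_{\ell-1}$, and put
$$\rho_\ell(u)=\operatorname{dist}(u,I_\ell)/w_\ell,\qquad E_\ell(u)=(sw_\ell)^{q-1}e^{-\rho_\ell(u)^2/20}\le1.$$
We claim that
$$|g_\ell^{(r)}(u)|\le C^{r+1}\sqrt{r!}\;s\,w_\ell^{1-r}E_\ell(u)\qquad(r\ge0,\ u\in\mathbb R), \tag{5}$$
$$|g_\ell^{(r)}(u)|\le C^{r+1}\sqrt{r!}\;s\,w_\ell^{2-r}\,2^{-\ell}\qquad(r\ge1,\ |u|\le1/2). \tag{6}$$

The Hermite inequality of [20] implies $|\phi^{(r)}(t|1)|\le\sqrt{r!}\,e^{-t^2/4}$. The endpoints of $J_\ell$ and $J_{\ell-1}$ lie in $I_\ell$, and their indicators agree outside $I_\ell$. Using also the Gaussian tail bound when $r=0$, we obtain
$$|(\chi_\ell-\chi_{\ell-1})^{(r)}(u)|\le4\sqrt{r!}\,w^{-r}e^{-\rho^2/16}.$$
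Moreover, $|1-|u||\le4sw(1+\rho)$, $s\ge1$, and $sw\le1/4$. Hence $|P^{(i)}(u)|\le C(sw)^qw^{-i}(1+\rho)^4$ for all $i$. Leibniz's rule gives (5).

If $\ell\ge1$ and $|u|\le1/2$, then $\rho\ge1/(4w)$. Thus $E_\ell(u)\le Cw^2\le Cw2^{-\ell}$, which gives (6). For $\ell=0$, write $g_0=P-P(1-\chi_0)$. The polynomial satisfies (6) because $sw_0^{2-r}\ge1/4$. So does the other term, since $|(1-\chi_0)^{(r)}|\le C\sqrt{r!}\,w_0^{-r}e^{-1/(64w_0^2)}$ on $[-1/2,1/2]$.

*Step 2: Fourier decay.* Since $\int E_\ell\le Csw$, (5) yields
$$|t|^r|\tilde g(t)|\le C^{r+1}\sqrt{r!}\,s^2w^{2-r}.$$
Square this, multiply by $(2c_1w^2)^r/r!$, and sum over $r\ge0$. For a small absolute $c_1>0$, we get
$$|\tilde g(t)|\le Cs^2w^2e^{-c_1w^2t^2}. \tag{7}$$
We require $\kappa\le c_1/2$. By (1), $\psi(t)\le B(2+t^2/2)$, so $\varphi:=e^{-\gamma\psi}\ge\underline\varphi$. These bounds justify all Fourier integrals below.

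*Step 3: bias.* For an even function $g$, put
$$\Lambda(g)=\sum_j\big(g(x_j)-g(0)\big)+\frac{\sigma^2}2g''(0).$$
Then $\Lambda(P\mathbb 1_{[-1,1]})=-qN_q(1)$, and
$$\Lambda(g_\ell)=-\int\tilde g_\ell\,\psi=\gamma_\ell^{-1}\int\tilde g_\ell\log\varphi_\ell.$$
The approximation error is $e=P\mathbb 1_{[-1,1]}-\sum_\ell g_\ell=P(\mathbb 1_{[-1,1]}-\chi_L)$. Since $P(\pm1)=0$, Gaussian tail bounds give $|e|\le Cw_L$ on $\mathbb R$ and $|e''|\le Cw_L$ on $[-1/2,1/2]$. As $e$ is even, $|e(u)-e(0)|\le Cw_L\min(u^2,1)$. Therefore $|\Lambda(e)|\le C\xi B$.

*Step 4: linearization.* For $a\ge\underline a>0$ and any real $v$,
$$\Big|\log\max(v,\underline a/2)-\log a-\frac{v-a}a\Big|\le\frac{4(v-a)^2}{\underline a^2}.$$
For $v\ge\underline a/2$, this follows from Taylor's formula. Otherwise, the left side is at most $2|v-a|/\underline a$, a number that exceeds one.

We also have $\operatorname{Var}(\cos tY)\le\mathbb E(1-\cos tY)^2\le2\gamma\psi(t)$. The error in estimating $\Lambda(g_\ell)$ is thus
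$$\frac1\gamma\int\tilde g\,\frac{\hat\varphi-\varphi}\varphi+R_\ell,\qquad \mathbb E|R_\ell|\le\frac8M\int\frac{|\tilde g|\,\psi}{\underline\varphi^2}\le\frac{CBs^2}{Mw_\ell},$$
by (7). Summing gives $\sum_\ell\mathbb E|R_\ell|\le C\xi B$.

The linear terms are centered and independent. Their variances are $V_\ell/(M\gamma_\ell^2)$, where
$$V_\ell=\operatorname{Var}\int\tilde g_\ell(t)\,e^{\gamma_\ell\psi(t)}e^{itY}\,dt.$$
It therefore suffices to show that
$$\sum_\ell\gamma_\ell^{-2}V_\ell\le Cs^2B^2. \tag{8}$$

*Step 5: an exact variance formula.* By (1),
$$V=\iint\tilde g(t)\tilde g(t')\Big(e^{\gamma[\psi(t)+\psi(t')-\psi(t+t')]}-1\Big)\,dt\,dt'.$$
We may assume $\sigma=0$ when proving (8). Indeed, replace the noise by $n'\ge\sigma^2$ extra coordinates equal to $\sigma/\sqrt{n'}$. This preserves $N(1)$, and the integral converges to the original one as $n'\to\infty$, by dominated convergence.

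Let $\nu=\frac12\sum_j(\delta_{x_j}+\delta_{-x_j})$, so that $\int\min(v^2,1)\,d\nu\le B$. Then
$$\psi(t)+\psi(t')-\psi(t+t')=\int(e^{itv}-1)(e^{it'v}-1)\,\nu(dv).$$
Write $D_vg(u)=g(u+v)-g(u)$. Expanding the exponential gives
$$V=\sum_{r\ge1}\frac{\gamma^r}{r!}\int\big(D_{v_1}\cdots D_{v_r}g(0)\big)^2\,d\nu^{\otimes r}. \tag{9}$$
This is an instance of the Poisson chaos expansion [21].

*Step 6: summing over levels.* Let $E_\ell^*(u)=\sup_{|u'-u|\le w_\ell}E_\ell(u')$. Then $E_\ell^*(u)^2\le C(sw_\ell)^{2q-2}e^{-\rho_\ell(u)^2/20}$, and we claim that
$$\sum_\ell E_\ell^*(u)^2\le C\qquad\text{for all }u. \tag{10}$$
For $q=2$, the sum is bounded by a geometric series. For $q=1$ and $1\le\ell<L$, we have $\rho_\ell(u)\ge s/2$ unless $sw_\ell/2<1-|u|<5sw_\ell/2$. This exception occurs for at most three indices. Hence the sum is at most $C(5+Le^{-s^2/80})\le C$.

At the cost of a factor $r^2$, restrict (9) to tuples in which $|v_1|$ is the largest magnitude and $|v_2|$ the second largest. On this set,
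$$|D_{v_1}\cdots D_{v_r}g_\ell(0)|\le C^{r+1}\sqrt{r!}\;s\,w_\ell^{2-r}\,\Xi_\ell, \tag{11}$$
where $\Xi_\ell$ is defined in three cases. We use $\nu(|v|>1/(2r))\le4r^2B$.

- **Case $|v_1|\le1/(2r)$.** All evaluation points lie in $[-1/2,1/2]$. By (6), we can take $\Xi_\ell=2^{-\ell}\prod_i|v_i|$. This case contributes at most $2B^r$ to $\sum_\ell\int\Xi_\ell^2\,d\nu^{\otimes r}$.

- **Case $|v_1|>1/(2r)$ and $|v_i|\le w_\ell/r$ for all $i\ge2$.** Expand the first difference, and bound the others by a derivative of order $r-1$. By (5), we can take $\Xi_\ell=(E_\ell^*(v_1)+E_\ell^*(0))\prod_{i\ge2}|v_i|$. By (10), the contribution is at most $Cr^2B^r$.

- **Case $|v_1|>1/(2r)$ and $|v_2|>w_\ell/r$.** Bound the first difference, and every difference with step larger than $w_\ell$, by twice the supremum norm. Bound the others by derivatives. By (5), we can take $\Xi_\ell=\prod_{i\ge2}\min(|v_i|,w_\ell)$. Since
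$$\sum_{\ell:\,w_\ell<r|v|}\min(v^2,w_\ell^2)\le Cr\min(v^2,1),$$
the contribution is at most $Cr^3B^r$.

Now insert (11) into (9), and note that $\gamma_\ell^{r-2}w_\ell^{4-2r}=(\kappa/B)^{r-2}$. We obtain
$$\sum_\ell\gamma_\ell^{-2}V_\ell\le s^2B^2\sum_{r\ge1}C^{r+1}\kappa^{r-2},$$
with $C$ independent of $\kappa$. A sufficiently small $\kappa$ proves (8), and hence the bound on the expected error.

The remaining assertions follow by replacing $\xi$ with $c\xi$, applying Markov's inequality, and taking the median of $O(\log(1/\delta))$ repetitions. ∎

### Proofs of results in Section 5

#### Proof of Lemma 2

Fix a maximizer $u^*$, and let $F^*=F(u^*)$. The sets $S(t)=\{F\ge F^*-t\}$ are closed intervals. We construct intervals $Q_i$, starting from $Q_0=[0,1]$, such that
$$u^*\in Q_i,\qquad |Q_i\cap S(2^{-i})|\ge|Q_i|/3.$$

Put $t=2^{-i}$. Evaluate $F$ within $t/16$ at the 49 points that divide $Q_i$ into 48 equal steps. Keep the points whose estimates are within $t/4$ of the largest estimate. Let $Q_{i+1}$ be their convex hull, extended by one step on each side and intersected with $Q_i$.

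By concavity, $Q_i\cap S(t/8)$ has length at least $|Q_i|/24$. It therefore contains at least two grid points, one of them within a step of $u^*$. All its grid points are kept, and the largest estimate is within $3t/16$ of $F^*$. Conversely, every kept point lies in $S(t/2)$. The hull has length at least one step, so it occupies at least a third of $Q_{i+1}$. Both properties are preserved.

Stop after the first stage $I$ with $2^{-I}\le\epsilon$, and return its largest estimate. Give each evaluation at stage $i$ the failure probability $10^{-4}2^{i-I}$. The total failure probability is below $0.01$. The cost is at most $C\lambda\sum_{i\le I}4^i(1+I-i)=O(\lambda\epsilon^{-2})$. ∎

#### Proof of Theorem 1

At each dyadic rate used below, acquire $C\epsilon^{-2}\log\log(1/\epsilon)$ measurements. Different steps use disjoint blocks. In Lemma 2, the cost is the number of measurements per rate, and $\lambda=O(\log\log(1/\epsilon))$.

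*Step 1: the energy.* At rate one, $\mathbb Ey_i^2=\|x\|^2+\sigma^2$ and $\mathbb Ey_i^4\le4(\mathbb Ey_i^2)^2$. Averaging $O(\epsilon^{-2})$ squares and subtracting $\sigma^2$ gives $\hat E\in(1\pm\epsilon/20)\|x\|^2$ with probability $0.99$. Condition on such a value, and put
$$b=\tau\hat E+\sigma^2,\qquad b^*=\tau\|x\|^2+\sigma^2.$$
Then $b\in(1\pm\epsilon/20)b^*$ and $\sigma^2\le2b/3$. By (4), $K(b)\ge1/4$.

*Step 2: proof of b).* For $0\le u<1$, let $z=ku/(b(1-u))$ and
$$G(u)=\frac{N(z)}{k+bz}=\frac1k\sum_j\min\Big(\frac{kux_j^2}b,\,1-u\Big)+\frac{u\sigma^2}b.$$
The last expression is concave and non-negative on $[0,1]$.

If $k_\tau\le k$, then (4) gives $G\le1+\epsilon/10$. If $k_{(1+\epsilon)\tau}\ge(1+\epsilon)k$, then $N(z)\ge(1+\epsilon/2)(k+b^*z)$ for some $z$, because $\tau\|x\|^2\ge b^*/2$. By concavity, the maximum of $G$ on $[0,1-\epsilon/10]$ is then at least $1+\epsilon/4$.

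Apply Lemma 1 at $z=k/b$, with the dyadic $B\in[2k,4k)$. If it declares $N(z)>2B$, which means $G(1/2)>2$, reject. Otherwise $G\le2G(1/2)\le2048$. This supplies the bound $N(z)\le2048k/(1-u)$, so Proposition 1 estimates $G(u)$ within $C\xi$.

After rescaling, Lemma 2 estimates the maximum on $[0,1-\epsilon/10]$ within $\epsilon/20$, which separates the two cases. Apart from rate one, all rates lie in $[c\epsilon^3/k,1/k]$. There are $O(\log(1/\epsilon))$ of them, which proves b).

*Step 3: tests of scale.* For a), we first locate the scale of $z$. Call $z$

- *small* if $bz\le4K(b)$ or $N'(z)>b$;
- *large* if $N(z)\le512bz$ and $N'(z)\le(1+\epsilon)b$.

Decreasing $z$ preserves smallness, and increasing it preserves largeness. A point may have both properties.

Let $z_r=2^r/b$ for $0\le r\le r_*$, where $2^{r_*}\in[4n,8n)$. The point $z_0$ is small. The point $z_{r_*}$ is large, because $N'(z)\le N(z)/z\le n/z+\sigma^2$.

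Define
$$D(z)=z^{-1}\big[-2N_2(z)+\tfrac52N_2(2z)-\tfrac12N_2(4z)\big]=\sigma^2+z^{-1}\sum_jh(zx_j^2).$$
Direct calculation shows that $h(u)$ equals $u$, $u-(2u-\frac12)^2$, $(1-u)^2$, and $0$ on the intervals $[0,\frac14]$, $[\frac14,\frac12]$, $[\frac12,1]$, and $[1,\infty)$, respectively. Hence
$$N'(4z)\le D(z)\le N'(z). \tag{12}$$

For each $0<r<r_*$, apply Lemma 1 at $z_r$ with $B=2^r$. If it declares $N(z_r)>2B$, answer LOW. When this declaration is true, $K(b)\ge bz_r$. Otherwise, estimate $D(z_r)$ within $\epsilon b/2$, using Proposition 1 with $q=2$ and the bound $2048B$. Answer LOW if the estimate exceeds $(1+\epsilon/2)b$, and HIGH if it does not.

Call an answer *wrong* if it is LOW and $z_r$ is not small, or if it is HIGH and $4z_r$ is not large. By (12), each answer is wrong with probability at most $\delta$ when we use $O(\epsilon^{-2}\log(1/\delta))$ measurements per rate.

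All these tests share the same block of measurements. Test $r$ reads only rates in $[c\epsilon^22^{-r},2^{-r}]$. Tests more than $H=O(\log(1/\epsilon))$ indices apart are therefore independent. Our budget allows $\delta=c/H$, with $c$ as small as we wish.

*Step 4: choosing the scale.* Choose $\hat r\in\{1,\dots,r_*\}$ to minimize
$$\#\{r<\hat r:\text{HIGH}\}+\#\{r\ge\hat r:\text{LOW}\}.$$
Let $r_1$ be the first index for which $z_{r_1}$ is not small, and $r_0$ the last for which $4z_{r_0}$ is not large, when these exist.

If $\hat r>r_1$, comparison with the candidate $r_1$ shows that at least half the answers in $[r_1,\hat r)$ are wrong. If $\hat r\le r_0$, comparison with $r_0+1$ shows the same for $[\hat r,r_0]$. In either case, for some dyadic $t\ge1$, there are at least $t/4$ wrong answers among the $t$ indices going up from $r_1$ or down from $r_0$.

Each such count has mean at most $\delta t$ and variance at most $(2H+1)\delta t$. By Chebyshev's inequality, the total probability of these events is at most $\sum_tCH\delta/t\le0.01$. Thus, with probability $0.99$, the point $Z=4z_{\hat r}$ is large and $Z/8=z_{\hat r-1}$ is small.

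*Step 5: the estimate.* Since $Z$ is large, the maximum defining $K((1+\epsilon)b)$ is attained in $[0,Z]$, and $N\le512bZ$ there. Apply Lemma 2 and Proposition 1 to
$$F(u)=\frac{N(uZ)-(1+\epsilon)buZ}{1024\,bZ}.$$
After adding the error bound to the estimate, we obtain, with probability $0.99$,
$$K((1+\epsilon)b)\le\hat k\le K(b)+\epsilon bZ.$$

We now use the smallness of $Z/8$. If $bZ\le32K(b)$, then $\hat k\le(1+32\epsilon)K(b)$. Otherwise $N'(Z/8)>b$, so a maximizer $z^*$ for $K(b)$ satisfies $z^*\ge Z/8$. In that case,
$$K((1-8\epsilon)b)\ge K(b)+8\epsilon bz^*\ge\hat k.$$
In both cases, (4) and $\sigma^2\le\tau\|x\|^2$ give (3) with $C\epsilon$ in place of $\epsilon$. Rescaling $\epsilon$ removes this constant. All rates lie in $[c\epsilon^2/n,1]$, which proves a). ∎

### Proofs of results in Section 6

#### Proof of Theorem 2

As in the sparse recovery bounds of [22], we place spikes on a Gaussian background. Here the spike amplitudes cluster around the threshold at many scales simultaneously.

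*Step 1: a family of random signals.* Let $\bar\alpha=C_0\epsilon$, where $C_0$ is a large constant chosen below. Put $L=\lfloor\log_2(1/(2\bar\alpha))\rfloor$ and $d_\ell=2^{-\ell}$. We take $\epsilon_0$ small enough that $L\ge8$. Define
$$\pi=\delta_0+\frac1{2L}\sum_{\ell=1}^L(\delta_{d_\ell}+\delta_{-d_\ell}),\qquad \zeta_\ell=\frac{\delta_{d_\ell}+\delta_{-d_\ell}-2\delta_0}{2Ld_\ell},\qquad \zeta=\sum_{\ell=1}^L\zeta_\ell.$$
For $0\le\alpha\le\bar\alpha$, we have $\alpha|\zeta|\le\pi/2$.

Let $\mu_\alpha$ be the sum of $\pi-\alpha\zeta$ translated by $1$ and $\pi+\alpha\zeta$ translated by $R$. It is a positive measure of mass 4, and its second moment does not depend on $\alpha$. Choose $R>0$ so that
$$\mathcal E:=16+\int v^2\,d\mu_\alpha=18+2R^2+2\int v^2\,d\pi=\frac{67}{4\tau}.$$
Since $\tau\le1/2$, we have $R>5/2$, and the two translates have disjoint supports.

For $\epsilon^{-2}/n\le p\le\epsilon^2$, let
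$$x_j=u_j+4\sqrt p\,h_j,\qquad u_j\sim(1-4p)\delta_0+p\mu_\alpha,\qquad h_j\sim\mathcal N(0,1),$$
with all variables independent.

*Step 2: the sparsity reveals $\alpha$.* Put
$$\bar N(z)=16z+\int\min(zv^2,1)\,d\mu_\alpha,\qquad \bar F(z)=\bar N(z)-\tfrac{67}4z.$$
The measure $\mu_\alpha$ has mass at most $1/2$ below $1$, and an atom of mass at least one at $1$. At $z=1$, the left slope of $\bar N$ is thus at least $17$, and its right slope is at most $33/2$. Hence $\bar F(z)\le\bar F(1)-|z-1|/4$. The maximum $\beta(\alpha)=\bar F(1)$ lies in $[11/4,13/4]$, and
$$\beta(\alpha)-\beta(0)=\frac\alpha L\sum_\ell(1-d_\ell/2)\ge\alpha/2. \tag{13}$$

For fixed $z\in[0,2]$, the variable $\min(zx_j^2,1)$ has mean $p\bar N(z)+O(p^{3/2})$ and variance $O(p)$. Also, $\mathbb Ex_j^2=p\mathcal E$ and $\mathbb Ex_j^4\le Cp\mathcal E^2$. Consider
$$F(z)=\frac{N(z)-z\tau'\|x\|^2}{pn}.$$
By Chebyshev's inequality, there is an absolute $C_1$ such that, with probability $0.99$, we have $|F-\bar F|\le C_1\epsilon$ at three prescribed points of $[0,2]$, for all $|\tau'-\tau|\le\epsilon\tau$.

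Take the points $1$ and $1\pm9C_1\epsilon$. Then $F$ is larger at the middle point than at the other two. By concavity, its maximum lies between them, where $N(z)\le\max(1,z)N(1)$ gives $F\le F(1)+C\epsilon$. By (4), with probability $0.99$,
$$\Big|\frac{k_{\tau'}(x)}{pn}-\beta(\alpha)\Big|\le C_2\epsilon\qquad\text{for all }|\tau'-\tau|\le\epsilon\tau. \tag{14}$$
The constant $C_2$ does not depend on $C_0$ or $\tau$.

Let $\Delta_p(A)$ be the total variation distance between the laws of $Ax$ at $\alpha=0$ and $\alpha=\bar\alpha$, for fixed $A$. Choose $C_0$ large. By (13) and (14), an estimator satisfying (3) distinguishes these two values of $\alpha$. Therefore
$$\mathbb E_A\Delta_p(A)\ge1/3-0.02>0.3 \tag{15}$$
for every admissible $p$. A tester gives (15) for the value of $p$ defined by $k=(\beta(0)+C_2\epsilon)pn$, which is admissible under the assumption in b).

*Step 3: an information bound.* Fix $A$. Since it is known to the decoder, we may replace its rows by an orthonormal basis of their span. Its columns $a_j$ then satisfy $\sum_j\|a_j\|^2\le m$. Discard the zero columns, and put
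$$S_j=\frac{\|a_j\|}{4\sqrt p},\qquad \omega(t)=\min(t,\,1,\,8^L/t).$$
We claim that
$$\Delta_p(A)^2\le\frac{C\epsilon^2}{L\log L}\sum_j\|a_j\|^2\,\omega(S_j^2). \tag{16}$$

Write $y=\Gamma+\sum_ju_ja_j$, where $\Gamma\sim\mathcal N(0,16pI)$ is independent of the $u_j$. Let $y_{-j}=y-u_ja_j$, and let $\zeta_\ell^*$ be the translate of $\zeta_\ell$ by $R$ minus its translate by $1$. For measurable $f$ with $|f|\le1$,
$$\frac d{d\alpha}\mathbb Ef(y)=\sum_{j,\ell}\;p\int\mathbb Ef(y_{-j}+va_j)\,\zeta_\ell^*(dv). \tag{17}$$
We represent each term as $\mathbb E[f(y)W_{j\ell}]$, where $W_{j\ell}$ is a function of $(u_j,\Gamma)$ and $\mathbb E[W_{j\ell}|\Gamma]=0$. Put $s^2=\frac12\log L\ge1$.

If $d_\ell S_j>s$, take $W_{j\ell}=(d\zeta_\ell^*/d\mu_\alpha)(u_j)$, with value zero when $u_j=0$. It is centered because $\zeta_\ell^*$ has total mass zero. Since $\pi\pm\alpha\zeta\ge\pi/2$,
$$\mathbb EW_{j\ell}^2\le\frac{Cp}{Ld_\ell^2}. \tag{18}$$

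If $d_\ell S_j\le s$, we transfer the perturbation to the Gaussian background. The variable $Z_j=\langle\Gamma,a_j\rangle/(4\sqrt p\,\|a_j\|)$ is standard normal. Translating $\Gamma$ by $va_j$ has likelihood ratio $e^{vS_jZ_j-v^2S_j^2/2}$. We can therefore take
$$W_{j\ell}=\Big(\frac{\mathbb 1(u_j=R)}{\mu_\alpha(\{R\})}-\frac{\mathbb 1(u_j=1)}{\mu_\alpha(\{1\})}\Big)\int e^{vS_jZ_j-v^2S_j^2/2}\,\zeta_\ell(dv).$$
The first factor is centered, is independent of $\Gamma$, and has second moment $O(p)$. The second moment of the integral is
$$\iint e^{vv'S_j^2}\,\zeta_\ell(dv)\zeta_\ell(dv')=\frac{\cosh(d_\ell^2S_j^2)-1}{L^2d_\ell^2}.$$
Using $\cosh t-1\le t^2e^t$ for $t\ge0$, we get
$$\mathbb EW_{j\ell}^2\le Cp\,e^{s^2}d_\ell^2S_j^4/L^2. \tag{19}$$

Let $W_j=\sum_\ell W_{j\ell}$. Indices of the first kind exist only if $S_j>2s$, and over them $\sum d_\ell^{-1}\le2\min(S_j/s,2^L)$. Indices of the second kind exist only if $S_j\le s2^L$, and over them $\sum d_\ell\le\min(2s/S_j,1)$. Since $s^24^L\le8^L$, Minkowski's inequality, (18), and (19) give
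$$\mathbb EW_j^2\le CpS_j^2\,\omega(S_j^2)\Big(\frac1{Ls^2}+\frac{s^2e^{s^2}}{L^2}\Big)\le\frac{C\|a_j\|^2\omega(S_j^2)}{L\log L}.$$

Given $\Gamma$, the $W_j$ are independent and centered. They are thus orthogonal, whatever the correlations between the columns. By the Cauchy–Schwarz inequality, (17) is at most $(\sum_j\mathbb EW_j^2)^{1/2}$ in absolute value. Integrating over $[0,\bar\alpha]$ proves (16).

*Step 4: conclusion.* Since $\omega\le1$, (15) and (16) give $m\ge c\epsilon^{-2}L\log L$. This proves b).

For a), sum (16) over all admissible dyadic $p$. There are at least $c\log n$ of them, because $n\ge\epsilon^{-5}$. For each column, $S_j^2$ runs through a geometric progression of ratio two, so $\sum_p\omega(S_j^2)\le CL$. Hence
$$c\log n\le\sum_p\mathbb E_A\Delta_p(A)^2\le\frac{C\epsilon^2m}{\log L},$$
which proves a). ∎

#### Proof of Theorem 3

We use moment matching, a standard device for non-smooth functionals [23].

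For each even $i\in\{0,\dots,r\}$, give $x$ exactly $\binom ri$ entries with square $1+i/r$. Define $x'$ in the same way using odd $i$. Append $2^{r-1}$ entries with square $2$ to both vectors. Both now have length $n$. Their squared entries have equal power sums of every degree below $r$, because an $r$th finite difference annihilates polynomials of lower degree. In particular, $\|x\|=\|x'\|$.

*The sparsities differ.* At $z=2/3$, the two capped energies differ by
$$\frac2{3r}\Big|\sum_i(-1)^i\binom ri(r/2-i)_+\Big|=\frac2{3r}\binom{r-2}{r/2-1}\ge cnr^{-3/2}.$$
Indeed, the sum is the coefficient of $t^{r/2-1}$ in $(1-t)^r/(1-t)^2$. Relabel the vectors so that $x$ has the larger capped energy.

Choose $\tau$ so that $\tau\|x'\|^2$ is the energy of the entries of $x'$ with square below $3/2$. This energy lies in $(0,3n/4]$, while the appended entries have energy $n$. Thus $0<\tau<1/2$. For $x'$, the maximum in (4) is attained at $z=2/3$. Hence
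$$k_\tau(x)\ge k_\tau(x')+cnr^{-3/2}.$$
All squared entries lie in $[1,2]$, so $|k_\tau-k_{\tau'}|\le2n|\tau-\tau'|$ for both vectors. For $\epsilon\le cr^{-3/2}$ with $c$ small enough, an estimate satisfying (3) distinguishes them.

*The measurements are close in law.* Condition on the number $J$ of non-zero entries of a row of density $\gamma$. If $J=0$, both measurements vanish. Otherwise, $\sqrt{\gamma/J}\,y_i$ has density $\mathbb E\phi(\cdot|V)$, where $V\in[1,2]$ is the average squared entry over a uniformly random subset of size $J$.

The moment $\mathbb EV^d$ is a symmetric polynomial of degree $d$ in the squared entries. For $d<r$, it is therefore the same for $x$ and $x'$.

On the complex disc $|v-3/2|\le1$, the function $v\mapsto\phi(t|v)$ is analytic and bounded by $Ce^{-t^2/5}$, since $\operatorname{Re}(1/v)\ge2/5$. By Cauchy's estimates, its Taylor polynomial of degree $r-1$ at $3/2$ has error at most $C2^{-r}e^{-t^2/5}$ on $[1,2]$. That polynomial has the same expectation for both signals.

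The laws of one measurement are thus within $C2^{-r}$ in total variation. For $m$ independent rows, $\mathrm{TV}\le Cm/n$. A blind decoder with success probability $2/3$ needs $\mathrm{TV}\ge1/3$, so $m\ge cn$. ∎
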